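\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\QED{\hspace*{\fill}\mbox{\rule[0pt]{0.7em}{0.7em}}}
\def\dis{\mathrm{dis}}
\def\diam{\mathrm{diam}}
\def\one{\mathbf{1}}

\title{\bf Distributed Stochastic Approximation: Nearly Linear Broadcast Complexity on Square Grids and Geometric Networks by Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many broadcasts distributed stochastic approximation needs when the clock probabilities, weights and gains of broadcast gossip are designed jointly and off-line. The local mean fields are Lipschitz, their weighted sum is strongly monotone, and the delivery probabilities are bounded below. On square grids and on random geometric digraphs with $N$ agents, we construct a design that gives every agent relative accuracy $\delta$ after $N/\delta+1/\delta^{2}$ broadcasts, up to logarithmic factors. Each agent keeps one estimate, and there is no routing, scheduling or acknowledgment. On the grid, equal clocks or a doubly stochastic mean matrix force order $N^{3/2}$ broadcasts. More generally, if every two agents are joined by a few directed cycles of length comparable to their distance, the bound holds with $N$ replaced by an explicit packing parameter. For such networks with polylogarithmic degrees, it is optimal over all designs up to logarithmic factors, in the worst case over the objective weights. At fixed accuracy it is optimal, up to such factors, among all algorithms driven by independent Poisson clocks.
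\end{abstract}

\section{Introduction}

In \emph{distributed stochastic approximation} (DSA), agents solve a common equation by alternating local stochastic steps with convex combinations of their estimates \cite{tba,ky}. The simplest wireless implementation is \emph{broadcast gossip} \cite{aysal,ned,bfh,mbf}: agents speak at random times, store one estimate, and never learn who has heard them. On a digraph, the limit point depends on the network. Stankovi\'c, Ili\'c and Stankovi\'c \cite{sis} identified this dependence and showed how to choose the network parameters off-line so as to obtain a prescribed limit. They also gave an approximate rule for reducing the asymptotic covariance. Their analysis fixes the network and lets the step-size vanish, so it does not say how many broadcasts a well designed large network needs.

The known results suggest that this number is large. On grids and random geometric graphs, nearest-neighbor gossip needs about $N^{2}$ transmissions, even when the choice of neighbors is optimized \cite{bgps}. Geographic routing \cite{dsw} and lifted Markov chains \cite{jss} reduce this to about $N^{3/2}$. Methods in which all agents transmit in every round, including the recent ones for row-stochastic networks \cite{lcly,lsy}, cannot go below $N$ times the diameter, which is again about $N^{3/2}$. Nearly linear counts are known for path averaging \cite{bdtv} and multiscale gossip \cite{tr}. These schemes, like incremental methods \cite{rnv}, relay packets over many hops in a coordinated order, and so give up the main attraction of broadcast gossip.

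In this paper we show that \emph{network design alone} gives a nearly linear count for the two algorithms of \cite{sis}, for Lipschitz and strongly monotone problems. The first contribution is a bound on the second moment of each random consensus weight, valid on every strongly connected digraph under two local smallness conditions (Theorem~1). It leads to a finite-time error bound (Theorem~2). The second and main contribution is a \emph{joint design of clocks, weights and gains} with which every agent has relative accuracy $\delta$ after
\begin{equation}\label{headline}
\frac{B}{\delta}+\frac{1}{\delta^{2}},\qquad B=\max_{1\le r\le \diam} r^{2}\nu(r),
\end{equation}
broadcasts (Theorem~3). Here $\nu(r)$ is the largest number of agents at mutual distances at least $r$. The estimate omits the condition number, logarithms, and powers of the inverse delivery probability and of a parameter $K$ that measures how well the agents are joined by directed cycles. Square grids and random geometric digraphs have $K=O(1)$ and $B=O(N)$. The third contribution consists of \emph{lower bounds} (Theorems~4 and~5). Up to a power of the maximal degree, no design improves on (\ref{headline}) for the worst objective weights, and no algorithm driven by independent clocks improves on $B+\delta^{-2}$, whatever its memory and message size. On the grid, equal clocks, a doubly stochastic mean matrix, and the equal-gain design of \cite{sis} each force order $N^{3/2}$ broadcasts.

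\section{Problem formulation and algorithms}

Let ${\cal G}=({\cal N},{\cal E})$ be a digraph with $N\ge2$ agents. A message sent by $i$ over the link $(i,j)$ reaches $j$ with probability $p_{ij}$.

(A.1) ${\cal G}$ is strongly connected, and $p_{ij}\ge p_0>0$ on all links.

A \emph{design} consists of:
\begin{itemize}
\item a strongly connected spanning set of \emph{active} links, messages on the other links being discarded;
\item clock probabilities $p_i>0$ with $\sum_ip_i=1$, that is, the normalized rates of independent Poisson clocks;
\item weights $\gamma_{ij}\in(0,1)$ on the active links, with $\gamma_{ij}=0$ elsewhere;
\item constant gains $\varepsilon_j\in[0,1]$, collected in $\Upsilon={\rm diag}\{\varepsilon_j\}$.
\end{itemize}
One iteration is one broadcast. The $n$-th \emph{event} consists of a sender $i$, drawn with probability $p_i$, and the set ${\cal J}$ of agents that receive its message over active links. Events are independent and identically distributed (i.i.d.); losses within one event may be dependent. The matrix $A_n$ replaces $X^j$ by $(1-\gamma_{ij})X^j+\gamma_{ij}X^i$ for $j\in{\cal J}$ and leaves the other estimates unchanged. Matrices act on the agent index of arrays $X=(X^1,\ldots,X^N)$ of Euclidean vectors.

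Both algorithms of \cite{sis} have the form
\begin{equation}\label{alg}
X_{n+1}=A_nX_n+C_n\Upsilon F(Y_n,\xi_n),
\end{equation}
where $F(Y,\xi)$ has components $F^j(Y^j,\xi)$. Let $D_n$ be the diagonal $0$--$1$ matrix marking the agents that update.

\emph{Update-convexify (AUC).} The agents in ${\cal J}\cup\{i\}$ update, $C_n=A_nD_n$ and $Y_n=X_n$. The nonzero columns of $A_n-I$ belong to updating agents, so
\begin{equation}\label{AD}
A_nD_n=A_n-I+D_n .
\end{equation}

\emph{Convexify-update (ACU).} The agents in ${\cal J}$ update, $C_n=D_n$ and $Y_n=A_nX_n$.

Given a probability vector $w$, the aim is to find the root $x^*$ of $f=\sum_jw_jf^j$, where $f^j(x)=EF^j(x,\xi_n)$.

(A.2) The sequence $\{\xi_n\}$ is i.i.d. and independent of the events, and $X_0$ is deterministic. There are $L\ge1$ and $\sigma>0$ such that each $f^j$ is $L$-Lipschitz and, for all $x$ and $j$,
\[
\langle x-x^*,f(x)\rangle\le-|x-x^*|^2,\qquad E|F^j(x,\xi_n)-f^j(x)|^2\le\sigma^2,\qquad |f^j(x^*)|\le\sigma .
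\]

The local fields need not vanish at $x^*$. Put $\bar A=EA_n$ and $\bar D=ED_n={\rm diag}\{d_j\}$, and let $\pi$ be the probability vector with $\pi^T\bar A=\pi^T$. In the upper bounds we use the gains
\begin{equation}\label{gains}
\varepsilon_j=\varepsilon\,\frac{w_j}{\pi_jd_j},
\end{equation}
which compensate for the network as in \cite[Remark~6]{sis} and \cite{mbf}.

For a random array $V$, write
\[
\|V\|^2=\max_jE|V^j|^2,\qquad \dis(V)^2=\max_{j,k}E|V^j-V^k|^2 .
\]
We identify $x^*$ with $(x^*,\ldots,x^*)$ and put $\ell=\ln(12N)$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\section{Convergence Analysis}

\subsection{Broadcast Gossip Scheme}

Row $j$ of $\Phi_n=A_{n-1}\cdots A_0$ is the law of a \emph{walker} that starts at $j$, reads the events backwards, and moves from a receiver to the sender with the probability given by the weight of their link. Averaged over the events, the walker is a Markov chain with matrix $\bar A$, where $\bar A_{ji}=p_ip_{ij}\gamma_{ij}$ for $i\ne j$.

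Let $\kappa(n)$ be the maximum over $j,k$ of the expected total variation distance between rows $j$ and $k$ of $\Phi_n$. The difference of two rows can be written as $\sum_{y,z}c_{yz}(e_y-e_z)^T$, where the $e_y$ are unit vectors, $c_{yz}\ge0$, and $\sum c_{yz}$ equals that distance. Hence
\begin{equation}\label{kappa}
\kappa(n+m)\le\kappa(n)\kappa(m),\qquad \dis(\Phi_nV)^2\le\kappa(n)\,\dis(V)^2
\end{equation}
for every $V$ independent of $\Phi_n$.

Our design has a very nonuniform $\pi$. We therefore need to control the random influence of each agent relative to its own mean.

\begin{theorem}
Let (A.1) hold. Suppose that $\gamma_{ij}\le\gamma$ on all links, that $\sum_j\pi_j\gamma_{ij}\le\gamma\pi_i$ for all $i$, and that $\theta=4\gamma\ln(1/\min_j\pi_j)<1$. Then $\psi_n^T=\pi^TA_1\cdots A_n$ satisfies
\begin{equation}\label{second}
E(\psi_n^k)^2\le\frac{\pi_k^2}{1-\theta}\qquad\mbox{for all $n$ and $k$}.
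\end{equation}
Consequently, for every array $V$ independent of $\psi_n$,
\begin{equation}\label{mink}
E|\psi_n^TV|^2\le\frac1{1-\theta}\,E\Big(\sum_j\pi_j|V^j|\Big)^2 .
\end{equation}
\end{theorem}

{\bf Proof:} For each $n$, (\ref{mink}) follows from (\ref{second}) by Minkowski's inequality, conditionally on $V$. For a vector $g\ge0$ with $\pi^Tg=1$, define
\[
{\cal I}(g)=\sum_{j\ne i}\pi_j\bar A_{ji}\frac{(g^i-g^j)^2}{g^i+g^j},\qquad {\cal H}(g)=\sum_j\pi_jg^j\ln g^j\ge0 ,
\]
with $0/0=0$. The hypotheses give $\sum_j\pi_j\gamma_{ij}(g^i+g^j)\le\gamma\pi^Tg=\gamma$ for each $i$. Applying the Cauchy--Schwarz inequality in each event, we obtain
\begin{equation}\label{onestep}
E\Big(\sum_j\pi_j|((A_n-I)g)^j|\Big)^2\le\gamma\,{\cal I}(g).
\end{equation}

Let $\tilde g=\bar Ag$. By stationarity of $\pi$ and the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$,
\[
{\cal H}(g)-{\cal H}(\tilde g)=\sum_{j,i}\pi_j\bar A_{ji}\Big[g^i\ln\frac{g^i}{\tilde g^j}-g^i+\tilde g^j\Big]\ge\sum_{j,i}\pi_j\bar A_{ji}\big(\sqrt{g^i}-\sqrt{\tilde g^j}\big)^2 .
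\]
Since $\theta<1$ forces $\gamma<1/2$, we have $\bar A_{jj}\ge\sum_{i\ne j}\bar A_{ji}$. Distributing each diagonal term among the other terms of its row gives
\begin{equation}\label{entropy}
{\cal H}(g)-{\cal H}(\tilde g)\ge\frac12\sum_{j\ne i}\pi_j\bar A_{ji}\big(\sqrt{g^i}-\sqrt{g^j}\big)^2\ge\frac14\,{\cal I}(g).
\end{equation}

We now prove (\ref{second}) by induction on $n$, the case $n=0$ being trivial. Put $g_t=\bar A^te_k/\pi_k$. By (\ref{entropy}), $\sum_t{\cal I}(g_t)\le4\ln(1/\pi_k)$. The sum
\[
\frac{\psi_n^k}{\pi_k}-1=\sum_{t=0}^{n-1}\psi_{n-t-1}^T(A_{n-t}-\bar A)g_t
\]
consists of martingale differences. The second moment of each can only increase when $\bar A$ is replaced by $I$. By the induction hypothesis, (\ref{mink}) and (\ref{onestep}), these moments add up to at most $\theta/(1-\theta)$. This proves (\ref{second}). \QED

\begin{remark}
By bounded convergence, (\ref{second}) also holds for the limiting random consensus weights. Their second moments enter the asymptotic covariance in \cite{sis}, where they are replaced by squared means for the purpose of design. For uniform $\pi$, topology-free variance bounds are due to Frasca and Hendrickx \cite{fh}. For a related model with general $\pi$, \cite[Corollary~2.7]{epp} gives a variance of order $\pi_k\max_j\pi_j$. A bound of that order would not suffice here.
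\end{remark}

\subsection{Convergence Rate}

Consider the following properties of a design, with an integer $\tau\ge1$, a number $\Gamma\ge1$, and $\gamma=1/(8\ell)$.

(D.1) For all $j$, $\pi_j\ge(w_j+1/N)/12$ and $\sum_i\gamma_{ij}\le\gamma$. For all $i$, $\sum_j\pi_j\gamma_{ij}\le\gamma\pi_i$.

(D.2) $\kappa(\tau)\le1/8$, and $d_j\ge1/\tau$ for all $j$.

(D.3) In every event, the sum of $w_j/d_j$ over the updating agents is at most $\Gamma$.

(D.4) For every array $g$ with $\pi^Tg=0$ and $\pi_j|g^j|\le w_j$, the equation $(I-\bar A)u=g$ has a solution with $\max_j|u^j|\le\tau$ and $\sum_j\pi_j\gamma_{ij}|u^i-u^j|\le\Gamma$ for all $i$.

Under (D.1), Theorem~1 applies with $\theta\le1/2$. Put $h=\varepsilon\tau$ and $\alpha_n=\varepsilon\one+C_n\Upsilon\one$.

\begin{lemma}
Assume (D.1), (D.2) and (\ref{gains}). Let $W_0=0$ and $W_{n+1}=\lambda A_nW_n+I_n$, where $0\le\lambda\le1$ and $W_n$ is independent of the $n$-th event. Suppose that, for $n<\tau$, the conditional second moment of $I_n^j$ given that event is at most $(\alpha_n^jG)^2$. Then $\|W_n\|\le ChG$ for $n\le\tau$.
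\end{lemma}

{\bf Proof:} We have $d_j\varepsilon_j\le12\varepsilon$, hence $\varepsilon_j\le12h$ and $\alpha_n^j\le13h$. For ACU, $E\alpha_n^j\le13\varepsilon$. For AUC there is an additional term, at most $\sum_i\gamma_{ij}p_i\varepsilon_i\le12\varepsilon$, because $p_i\le d_i$. Given the event, the root mean square of $W_{n+1}^j$ is at most $\|W_n\|+\alpha_n^jG$. Therefore
\[
\|W_{n+1}\|^2\le\|W_n\|^2+C\varepsilon G\|W_n\|+C\varepsilon hG^2 .
\]
Summing over $n$, we see that $x=\max_{n\le\tau}\|W_n\|$ satisfies $x^2\le ChGx+Ch^2G^2$. \QED

\begin{theorem}
Assume (A.1), (A.2), (D.1)--(D.4) and (\ref{gains}). If $0<\varepsilon\le c/(L^2\tau)$, then for both AUC and ACU and all $n$,
\begin{equation}\label{rate}
\|X_n-x^*\|^2\le Ce^{-\varepsilon n/2}\|X_0-x^*\|^2+CL^2\sigma^2(\Gamma^2\varepsilon+\tau^2\varepsilon^2).
\end{equation}
\end{theorem}

{\bf Proof:} Put $\zeta^j=f^j(x^*)$ and $\chi_n^j=F^j(Y_n^j,\xi_n)-f^j(Y_n^j)$. Write $X_n=x^*+Z_n+U_n$, where $Z_0=0$ and
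\begin{align}
Z_{n+1}&=(1-\varepsilon)A_nZ_n+C_n\Upsilon(\zeta+\chi_n),\label{Z}\\
U_{n+1}&=A_nU_n+\varepsilon A_nZ_n+C_n\Upsilon\big(f^j(Y_n^j)-\zeta^j\big)_{j\in{\cal N}}.\label{U}
\end{align}

\emph{Step 1: the additive part.} Apply Lemma~1 with $G=2\sigma$, and (\ref{kappa}), on successive blocks of $\tau$ iterations. This gives $\dis(Z_n)\le Ch\sigma$ for all $n$. It remains to bound
\[
\pi^TZ_n=\sum_{k<n}(1-\varepsilon)^{n-1-k}\,v_k^TC_k\Upsilon(\zeta+\chi_k),\qquad v_k^T=\pi^TA_{n-1}\cdots A_{k+1}.
\]
The vector $v_k$ has the law of $\psi_{n-1-k}$ and is independent of the $k$-th event.

Given all the events, the $\chi_k$ are martingale differences, and the conditional second moment of $v_k^TC_k\Upsilon\chi_k$ is at most $\sigma^2(v_k^TC_k\Upsilon\one)^2$. By (D.1), $\pi^TA_k\le2\pi^T$. Then (D.3) gives $\pi^TC_k\Upsilon\one\le2\Gamma\varepsilon$. By (\ref{mink}), the sum of the terms containing $\chi_k$ has second moment at most $C\Gamma^2\varepsilon\sigma^2$.

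For the terms containing $\zeta$ we use a Poisson equation, as in \cite{bmp}. Since $\pi^T\bar D\Upsilon\zeta=\varepsilon f(x^*)=0$, (D.4) yields $u$ with
\[
(I-\bar A)u=\bar D\Upsilon\zeta,\qquad |u^j|\le h\sigma,\qquad \sum_j\pi_j\gamma_{ij}|u^i-u^j|\le\Gamma\varepsilon\sigma .
\]
The array $\eta_k=(A_k-I)u+D_k\Upsilon\zeta$ is a zero-mean function of the $k$-th event, and $\sum_j\pi_j|\eta_k^j|\le2\Gamma\varepsilon\sigma$. By (\ref{AD}),
\[
C_k\Upsilon\zeta=\eta_k-(A_k-I)u',
\]
where $u'=u$ for ACU and $u'=u-\Upsilon\zeta$ for AUC. The terms $v_k^T\eta_k$ and $v_{k'}^T\eta_{k'}$, $k<k'$, are orthogonal, as one sees by conditioning on the events after $k$. By (\ref{mink}), their weighted sum has second moment at most $C\Gamma^2\varepsilon\sigma^2$. Finally, $v_k^T(A_k-I)=v_{k-1}^T-v_k^T$, so summation by parts bounds the remaining sum by $2\max_j|u'^j|\le Ch\sigma$. Altogether,
\[
\|Z_n\|^2\le S:=C\sigma^2(\Gamma^2\varepsilon+h^2)\qquad\mbox{for all }n.
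\]

\emph{Step 2: the remainder.} Consider one block of $\tau$ iterations, and count time from its beginning. Write $U_n=\Phi_nU_0+W_n$, and put
\[
\bar U=\pi^TU_0,\qquad a=E|\bar U|^2,\qquad b=\dis(U_0)^2,\qquad z=\max_{n\le\tau}\|W_n\|^2 .
\]
Let $a',b'$ be the values of $a,b$ for the next block. Given the $n$-th event, the second moment of $Y_n^j-x^*-\bar U$ is at most $3(b+z+S)$. Lemma~1 thus applies with $G^2=CL^2(a+b+z+S)$. Since $hL^2\le c$, for $c$ small enough it gives
\begin{equation}\label{z}
99z\le\tfrac12h(a+b+S).
\end{equation}
By (\ref{kappa}), $b'\le b/4+8z$.

Next, $\pi^T\Phi_\tau U_0-\bar U$ has zero mean given $U_0$, and second moment at most $b$. We have $E\pi^TA_n=\pi^T$ and, by (\ref{AD}), $E\pi^TC_n\Upsilon=\varepsilon w^T$. In (\ref{U}), replace $Y_n^j$ by $x^*+\bar U$ and bound the error by the Lipschitz property. Strong monotonicity then gives
\[
E\langle\bar U,\pi^TW_\tau\rangle\le-ha+3hL\sqrt{a(b+z+S)} .
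\]
Consequently,
\[
a'\le(1-h)a+9hL^2(b+z+S)+2b+2z .
\]
We may assume $9hL^2\le1$. Using (\ref{z}), we obtain
\[
a'+12b'\le(1-h)a+6b+99z+9hL^2S\le(1-h/2)(a+12b)+10hL^2S .
\]
Iterate this inequality, and use $\|U_n\|^2\le3(a+b+z)$ inside each block. Together with Step~1, this proves (\ref{rate}). \QED

\section{Network Design}

\subsection{Communication Scheme}

Let $\rho(x,y)$ be the hop distance in ${\cal G}$ with directions ignored, and let $\diam$ be its maximum. The numbers $\nu(r)$ and $B$ in (\ref{headline}) refer to $\rho$ and to integer $r$. Note that $B\ge\nu(1)=N$. A \emph{cycle} is a simple directed cycle of length at least two. A \emph{chain} joining $x$ and $y$ is a sequence of cycles in which the first contains $x$, the last contains $y$, and consecutive cycles share an agent.

(A.3) Any two distinct agents $x,y$ are joined by a chain of at most $K$ cycles, each of length at most $K\rho(x,y)$.

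Every strongly connected digraph satisfies (A.3) with $K=N$. The results are of interest when the integer $K$ is at most polylogarithmic in $N$.

The walker moves against the links. In this subsection we therefore work in the reversed digraph, whose links we call \emph{arcs}. It also satisfies (A.3). The idea is to collect the agents through a hierarchy of cycles, and to run the clocks on each cycle at a rate proportional to its scale. All cycles then obey the same bound on their traversal time.

\emph{1) Cycles.} Let $m=\lfloor\log_2\diam\rfloor+1$. For $0\le k\le m$, choose a maximal set ${\cal S}_k$ of agents at mutual distances at least $2^k$. Then ${\cal S}_0={\cal N}$, and ${\cal S}_m$ consists of one agent $o$, the \emph{root}. For $k<m$, each $x\in{\cal S}_k$ has a parent in ${\cal S}_{k+1}$ at distance less than $2^{k+1}$. If the parent differs from $x$, join it to $x$ by a chain as in (A.3). The $l$-th cycle of this chain, counted from the parent, has \emph{level} $k$ and \emph{class} $(k,l)$.

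Order the classes by decreasing $k$, and then by increasing $l$. There are at most $Km$ classes, and class $(k,l)$ has at most $\nu(2^k)$ cycles, counted with repetitions. Following parents shows that every agent lies on a cycle, and that every cycle contains $o$ or meets a cycle of an earlier class.

\emph{2) Ears.} Order the cycles within each class. An agent $y\ne o$ is \emph{owned} by the first cycle containing it. Let $y^+$ and $y^-$ be its successor and predecessor on that cycle. No cycle owns all its agents, so those that it owns form maximal directed paths, called \emph{ears}. Each of $y^+,y^-$ lies in the ear of $y$, or is owned by an earlier cycle, or equals $o$. Hence iterating either $y\mapsto y^+$ or $y\mapsto y^-$ gives a simple path to $o$.

\begin{lemma}
The orders within the classes can be chosen so that each of these paths meets at most $H=KmJ$ ears, where $J=\lceil2\log_2N\rceil+2$.
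\end{lemma}

{\bf Proof:} Order each class uniformly at random. The class of the owner of an agent does not depend on these orders. Fix a starting agent and a direction. Let $r_1,r_2,\ldots$ be the ranks, within the starting class, of the owners of the successive ears. Put $r_t=0$ once the path has left this class.

Condition on $r_t=r\ge1$, on the path up to its entry into the $t$-th ear, and on the cycles of ranks $r,r+1,\ldots$. This information depends on the first $r-1$ cycles only through their set, so their order is still uniform. It also determines the first agent after the $t$-th ear. Either $r_{t+1}=0$, or this agent lies on a specified cycle among the first $r-1$, whose expected rank is $r/2$. Thus $Er_{t+1}\le Er_t/2$, and $P\{r_{J+1}\ge1\}\le N2^{-J}$.

There are at most $2N$ choices of start and direction. With probability at least $1/2$, no path therefore meets more than $J$ ears of any one class. \QED

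\emph{3) Flow.} Fix such orders, and put $\omega_y=w_y+1/N$, so that $\sum_y\omega_y=2$. For $v\ne o$, the \emph{tour} ${\cal T}_v$ goes from $o$ to $v$ along the reverse of the path $v,v^-,\ldots,o$, and returns along $v,v^+,\ldots,o$. Send flow $\omega_v$ around each tour. Let $\mu_e$ be the total flow on the arc $e$, and $\mu_y$ the flow out of $y$, which equals the flow into $y$. The links whose arcs carry flow are the active ones. They form a strongly connected spanning set.

Each such arc is of exactly one of two kinds: a \emph{main} arc $(y,y^+)$ with $y\ne o$, or a \emph{side} arc $(z^-,z)$ entering the first agent $z$ of an ear. Let $s_y$ be the flow leaving $y$ on side arcs. A tour has at most $H$ side arcs, so $\sum_ys_y\le2H$.

Consider an ear $y_1,\ldots,y_n$. If the outward part of a tour meets it, it enters at $y_1$ and follows the ear until it ends or takes a side arc. Hence $\mu_{y_j}\ge\Sigma_j:=\sum_{l\ge j}(s_{y_l}+\omega_{y_l})$, with $\Sigma_1\le2$ and $\Sigma_n\ge1/N$. Since $(\Sigma_j-\Sigma_{j+1})/\Sigma_j\le\ln(\Sigma_j/\Sigma_{j+1})$ for $j<n$, every ear satisfies
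\begin{equation}\label{tele}
\sum_{y\in{\rm ear}}\frac{s_y+\omega_y}{\mu_y}\le1+\ln(2N)\le\ell .
\end{equation}

\emph{4) Clocks.} Let $b_i$ be the sum of $2^k$ over all the chosen cycles through $i$, where $k$ is the level of the cycle. Then $b_i\ge1$ and
\[
B_0:=\sum_ib_i\le\sum_{k<m}K\nu(2^k)\cdot K2^{k+1}\cdot2^k\le2K^2mB .
\]
Let $o^+$ be the head of some side arc leaving $o$. Define $a_i$ as $\sum_{y:\,y^+=i}(s_y+w_y)$ plus the flow on the side arc entering $i$, if there is one. Then $\sum_ia_i\le4H+1\le5H$. Set
\begin{equation}\label{clocks}
p_i=\frac{b_i}{2B_0}+\frac{a_i}{2\sum_ja_j}\ \ge\ \max\Big\{\frac{b_i}{2B_0},\frac{a_i}{10H}\Big\}.
\end{equation}
For an arc $e=(y,z)$, put $t_e=1/p_y+1/p_z\le4B_0$. The sum of $t_e$ around a chosen cycle is at most $8KB_0$. Its sum along a tour is therefore at most $16HKB_0$.

\emph{5) Weights.} Let $M=192HKB_0$ and $\tau_0=M/(\gamma p_0)$, with $\gamma=1/(8\ell)$. For $y\ne o$, set
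\begin{equation}\label{pi}
\pi_y=\frac{\omega_y}{12}+\frac1M\sum_{e\ {\rm out\ of}\ y}\mu_et_e ,
\end{equation}
and give the remaining mass to $o$. The right-hand sides of (\ref{pi}), summed over all agents including $o$, total at most $1/3$. So $\pi_o$ exceeds its own right-hand side by at least $2/3$. Finally, set
\begin{equation}\label{weights}
\gamma_{ij}=\frac{\mu_{(j,i)}}{\tau_0\,\pi_j\,p_i\,p_{ij}} .
\end{equation}
By (\ref{pi}),
\[
\sum_i\gamma_{ij}\le\frac{\gamma}{M\pi_j}\sum_i\frac{\mu_{(j,i)}}{p_i}\le\gamma,\qquad \sum_j\pi_j\gamma_{ij}\le\frac{\gamma\mu_i}{Mp_i}\le\gamma\pi_i .
\]
Moreover, $\pi_j\bar A_{ji}=\mu_{(j,i)}/\tau_0$ for $i\ne j$. Since the flow is conserved, $\pi$ is indeed stationary for $\bar A$. Thus (D.1) holds.

\begin{lemma}
Let $T$ be the hitting time of $o$ by the chain $\bar A$. For every starting agent $x$,
\[
E_xT\le t_o:=\lceil24H\ell^2\tau_0\rceil .
\]
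\end{lemma}

{\bf Proof:} For an arc $e$ out of $y$, let $P_e=\mu_e/\mu_y$. Let $q_y=1-\bar A_{yy}=\mu_y/(\tau_0\pi_y)$. By (\ref{pi}) and (\ref{tele}),
\[
\sum_{y\in{\rm ear}}\frac1{q_y}\le\tau_0\Big(\frac{\ell}{12}+\frac{8KB_0+4B_0\ell}{M}\Big)\le\ell\tau_0 .
\]
For the main arc out of $y$ we have $1-P_e=s_y/\mu_y$. Let $\sum^v$ denote summation over the arcs $e=(y,z)$ of ${\cal T}_v$ other than the first, with multiplicity. Using (\ref{tele}) again,
\begin{equation}\label{tour}
{\textstyle\sum^v}(1-P_e)\le3H\ell,\qquad {\textstyle\sum^v}\,1/q_y\le2H\ell\tau_0 .
\end{equation}

Let $g$ be a real function on ${\cal N}\setminus\{o\}$. Let $u=Rg$ be the solution of $(I-\bar A)u=g$ off $o$ with $u(o)=0$, and put $\nabla_e=u(z)-u(y)$. Write $\langle\cdot,\cdot\rangle_\pi$ and $|\cdot|_\pi$ for the $\pi$-weighted inner product and norm on ${\cal N}\setminus\{o\}$. Conservation of flow gives
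\[
\sum_e\mu_e\nabla_e^2=2\tau_0\langle u,g\rangle_\pi .
\]
For $y\ne o$, the numbers $\beta_e=\nabla_e+g(y)/q_y$, indexed by the arcs out of $y$, have mean zero under $P$. Let $V_y=\sum P_e\beta_e^2\le\sum P_e\nabla_e^2$ be their variance. By the Cauchy--Schwarz inequality,
\[
P_e^2\beta_e^2=\Big(\sum_{e'\ne e}P_{e'}\beta_{e'}\Big)^2\le(1-P_e)(V_y-P_e\beta_e^2),
\]
that is, $P_e\beta_e^2\le(1-P_e)V_y$. At most one arc out of $y$ has $P_e>1/2$. Hence $\sum P_e\beta_e^2/(1-P_e)\le3V_y$, with $0/0=0$, and so
\begin{equation}\label{energy}
\sum_{e\ {\rm not\ out\ of}\ o}\frac{\mu_e\beta_e^2}{1-P_e}\le6\tau_0\langle u,g\rangle_\pi .
\end{equation}

Let $u_v^*$ be the maximum of $|u|$ on ${\cal T}_v$. Following the tour to $o$ gives $u_v^*\le\sum^v(|\beta_e|+|g(y)|/q_y)$. By the Cauchy--Schwarz inequality and (\ref{tour}),
\[
(u_v^*)^2\le6H\ell\,{\textstyle\sum^v}\frac{\beta_e^2}{1-P_e}+4H\ell\tau_0\,{\textstyle\sum^v}\frac{g(y)^2}{q_y}.
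\]
Multiply by $\omega_v$ and sum over $v$. Using (\ref{energy}) and $\mu_y/q_y=\tau_0\pi_y$, we get
\[
\sum_v\omega_v(u_v^*)^2\le36H\ell\tau_0\langle u,g\rangle_\pi+4H\ell\tau_0^2|g|_\pi^2 .
\]
By (\ref{pi}) and the bound on the sum of $t_e$ along a tour, $|u|_\pi^2\le\frac16\sum_v\omega_v(u_v^*)^2$. The resulting quadratic inequality gives $|Rg|_\pi\le7H\ell\tau_0|g|_\pi$.

The operator $R$ is the sum of the powers of $\bar A$ restricted to ${\cal N}\setminus\{o\}$. Therefore, for $x\ne o$ and $k\ge1$,
\[
\frac{(E_xT)^k}{k!}\le E_x\binom{T+k-1}{k}=(R^k\one)(x)\le\frac{(7H\ell\tau_0)^k}{\sqrt{\pi_x}} .
\]
Take $k=\lceil\ell\rceil$ and use $\pi_x\ge e^{-\ell}$. \QED

\begin{remark}
Several ingredients have precedents. A hierarchy of representatives is used in \cite{tr}. Spending part of the stationary mass on routes to a root is the idea of \cite{jss} and \cite[Theorem~B]{oz}; the latter gives reversible chains with relaxation time of order $\diam^2$ rounds. Nonreversible motion as a remedy for diffusion goes back to \cite{dhn}. Lemma~2 is a random-rank argument in the style of \cite{cohen}. Lemma~3 modifies the canonical path method \cite{ds}: a tour is charged for the probability of leaving it at each step, so a long stretch without branches costs only its traversal time.
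\end{remark}

\subsection{Main DSA Algorithm}

\begin{theorem}
Assume (A.1) and (A.3), and put $\Lambda=K\ln(12N)/p_0$. For any probability vector $w$, use the active links above, the clocks (\ref{clocks}), the weights (\ref{weights}) and the gains (\ref{gains}). If (A.2) holds and $0<\varepsilon\le c/(L^2\Lambda^8B)$, then for both AUC and ACU and all $n$,
\[
\|X_n-x^*\|^2\le Ce^{-\varepsilon n/2}\|X_0-x^*\|^2+CL^2\sigma^2\big(\Lambda^{12}\varepsilon+\Lambda^{16}B^2\varepsilon^2\big).
\]
In particular, let $\|X_0-x^*\|\le\sigma$ and $0<\delta<1$. For a suitable $\varepsilon$, every agent has root mean square error at most $\delta\sigma$ for all
\begin{equation}\label{main}
n\ge CL^2\Lambda^{12}\Big(\frac B\delta+\frac1{\delta^2}\Big)\ln\frac2\delta .
\end{equation}
\end{theorem}

{\bf Proof:} Property (D.1) has been checked. We verify (D.2)--(D.4) with
\[
\tau=96t_o,\qquad \Gamma=\frac{240Ht_o}{p_0\tau_0}.
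\]

\emph{(D.2).} The expected number of visits to $o$ at times $0,\ldots,n-1$ is largest when the chain starts at $o$. From the stationary start it equals $\pi_on$. By the strong Markov property and Lemma~3, it is therefore at least $\pi_o(n-t_o)$ from any start. For $n=8t_o$ this is at least $7n/12$.

Take two walkers that are independent given the events. They are at $o$ simultaneously at least $n/6$ times in expectation, so they meet with probability at least $1/6$. Letting them move together after they meet gives $\kappa(8t_o)\le5/6$. By (\ref{kappa}), $\kappa(\tau)\le(5/6)^{12}<1/8$. Every agent $j$ listens to $j^+$, so $d_j\ge p_0p_{j^+}\ge p_0/(2B_0)\ge1/\tau$.

\emph{(D.3).} By (\ref{clocks}), for every $i$,
\[
\sum_{j:\,j^+=i}\frac{w_j}{d_j}\le\frac{a_i}{p_0p_i}\le\frac{10H}{p_0}.
\]
In particular, each single ratio $w_j/d_j$ obeys this bound. When $i$ broadcasts, the only other agents that can update are $i$ and the tail of the side arc entering $i$. The total is at most $30H/p_0\le\Gamma$.

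\emph{(D.4).} Let $u=Rg$, componentwise. The equation also holds at $o$, since $\pi^Tg=0$. As $|g^j|\le12$, Lemma~3 gives $|u^j|\le12t_o\le\tau$. Thus a side arc has $\mu_e|\nabla_e|\le24t_o\mu_e$. For the main arc out of $y$, the equation at $y$ gives
\[
\mu_e|\nabla_e|\le24t_os_y+\tau_0w_y .
\]
Summing over the arcs that enter $i$, and using (\ref{weights}) and (\ref{clocks}),
\[
\sum_j\pi_j\gamma_{ij}|u^i-u^j|\le\frac{24t_oa_i}{\tau_0p_0p_i}\le\Gamma .
\]

Now $H\le CK\ell^2$, $B_0\le CK^2\ell B$ and $\tau_0\le CK^4\ell^4B/p_0$. Hence $\tau\le C\Lambda^8B$ and $\Gamma\le C\Lambda^6$, and Theorem~2 gives the first claim. For the second, take $\varepsilon=cL^{-2}\Lambda^{-12}\min\{\delta/B,\delta^2\}$. \QED

\begin{remark}
The two halves of the clock budget (\ref{clocks}) serve different purposes. The first makes information cross all scales in about $B$ broadcasts. The second speeds up the senders at the junctions, where estimates that differ appreciably are combined. It keeps the noise caused by the random speaking order from multiplying the term $\delta^{-2}$ by a power of $N$.
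\end{remark}

\subsection{Limits of Network Design}

We use the scalar \emph{test problems}
\[
F^j(x,\xi)=m_j-x+\xi^j,\qquad |m_j|\le1,\qquad X_0=0,
\]
with independent standard Gaussian $\xi^j$. They satisfy (A.2) with $L=1$, $\sigma=2$ and $x^*=\sum_jw_jm_j$. An algorithm has \emph{accuracy $\delta$ at iteration $n$} if $\|X_n-x^*\|\le\delta$ for all test problems.

An algorithm is \emph{clock-driven} if its senders are i.i.d., with any fixed probabilities, and an agent takes observations only when it sends or receives, at most one each time. Its states, messages and local computations are unrestricted. Let $\Delta$ be the largest number of neighbors of an agent, with directions ignored.

For AUC and ACU, an update on a test problem replaces $x$ by $(1-\varepsilon_j)x+\varepsilon_j(m_j+\xi^j)$. Let the walker be \emph{stopped} with probability $\varepsilon_j$ whenever it passes an update of its current agent $j$. Within an iteration, this happens after its move for AUC and before its move for ACU. Let $Q_n(y,k)$ be the probability that the walker from $y$ is stopped at $k$ within $n$ iterations. Then $EX_n^y=\sum_kQ_n(y,k)m_k$, so accuracy $\delta$ implies
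\begin{equation}\label{Q}
|Q_n(y,{\cal A})-w({\cal A})|\le\delta\qquad\mbox{for all $y$ and all ${\cal A}\subseteq{\cal N}$}.
\end{equation}

\begin{theorem}
Assume (A.1), and let $0<\delta\le1/36$.

a) For every $w$, a clock-driven algorithm with accuracy $\delta$ at iteration $n$ has
\[
n\ge c(\Delta+1)^{-7}(B+\delta^{-2}).
\]

b) There is a $w$ such that every design of AUC or ACU with accuracy $\delta$ at all iterations from $n$ on has
\[
n\ge c(\Delta+1)^{-7}(B/\delta+\delta^{-2}).
\]
\end{theorem}

{\bf Proof:} Clearly $n\ge1$. At most $n'=(\Delta+1)n$ observations have been taken. Compare the problems $m_j\equiv\vartheta$ and $m_j\equiv-\vartheta$, where $\vartheta^2=1/(4n')$. The relative entropy between the laws of the data is at most $1/2$, so their total variation distance is at most $1/2$. One of the two mean square errors is thus at least $\vartheta^2/2$, and
\[
n\ge\frac1{8(\Delta+1)\delta^2}.
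\]
If $\diam<7$, then $B\le36(\Delta+1)^6$ and both claims follow. Otherwise, since $\nu(7)\ge N/(\Delta+1)^6$, there is an $r$ with $7\le r\le\diam$ and $r^2\nu(r)\ge B/(\Delta+1)^6$. Take $\nu=\nu(r)\ge2$ \emph{centers} at mutual distances at least $r$. The closed balls of radius $s=\lfloor(r-1)/2\rfloor$ around them are disjoint. Call a center \emph{slow} if the clock probabilities in its ball sum to at most $2/\nu$. More than half of the centers are slow.

For a slow center, let $P_l$ be the total clock probability at distance $l$ from it. The time needed to see broadcasts from the distances $2,\ldots,s$, in this order or in the reverse order, is a sum of independent geometric variables with means $1/P_l$. Its mean $\bar t$ is at least $(s-1)^2\nu/2\ge r^2\nu/32$. Each variable is at most one eighth of its mean with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ the means of such variables total less than $\bar t/2$. With that probability, therefore,
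\begin{equation}\label{slow}
\mbox{the time exceeds }\ t_*=r^2\nu/512 .
\end{equation}

a) There are at least two slow centers, so one of them, $x$, has a ball of $w$-mass at most $1/2$. Let $m_j=0$ in this ball. Outside it, let either all $m_j=1$ or all $m_j=-1$. The two roots differ by at least $1$. If $n\le t_*$, then by (\ref{slow}), with probability at least $3/4$, no sequence of messages from outside the ball has reached $x$. Its estimate is then the same in both problems, so one mean square error is at least $3/16$. Hence $n>t_*$.

b) Let $w$ be uniform on the centers. Since $Q_n$ increases with $n$, (\ref{Q}) also holds for its limit $Q_\infty$. Start the walker at any $y$ in the ball of a center $x$. Let $\beta$ be the probability that it is stopped at $x$ before leaving the ball. The probability that it is never stopped at a center is at most $\delta$. So, with probability at least $1-\beta-\delta$, it completes an iteration outside the ball without having been stopped. Applying (\ref{Q}) from that point gives
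\[
w_x+\delta\ge Q_\infty(y,x)\ge\beta+(1-\beta)w_x-2\delta .
\]
As $w_x\le1/2$, we get $\beta\le6\delta$.

Now follow the walker with stopping disregarded. An \emph{excursion} begins when it starts an iteration within distance one of a slow center and no excursion is in progress. It ends when the walker leaves the ball. By (\ref{slow}), each excursion lasts longer than $t_*$ with conditional probability at least $3/4$. The expected number begun within $n$ iterations is therefore at most $\frac43(n/t_*+1)$. A stop at a slow center can occur only during an excursion. By (\ref{Q}),
\[
\tfrac12-\delta\le6\delta\cdot\tfrac43\,(n/t_*+1),
\]
which gives $n\ge t_*/(32\delta)$. \QED

The next result shows that the usual restrictions on a design rule out (\ref{main}).

\begin{theorem}
Let ${\cal G}$ be the bidirectional $\sqrt N\times\sqrt N$ grid, and let $w$ be uniform. Suppose that a design of AUC or ACU has accuracy $1/36$ at iteration $n$ and satisfies at least one of the following conditions:

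a) all clock probabilities are equal;

b) $\bar A$ is doubly stochastic;

c) $\pi_jd_j$ does not depend on $j$, as prescribed for equal gains in \cite{sis}.

\noindent Then $n\ge N^{3/2}/50$.
\end{theorem}

{\bf Proof:} At least half of the agents are at distance at least $\sqrt N/4$ from any given one. By (\ref{Q}), a walker with any start makes at least $\sqrt N/10$ moves in expectation during $n$ iterations. Started from $\pi$, with stopping disregarded, it makes at most $n\sum_j\pi_jd_j$. It thus suffices to show that $\sum_j\pi_jd_j\le5/N$.

In case a), $d_j\le5/N$. In case b), $\pi_j=1/N$ and $\sum_jd_j\le5$. In case c), the sum equals $N^{-1}(\sum_j\sqrt{\pi_jd_j})^2$, which is at most $5/N$ by the Cauchy--Schwarz inequality. \QED

\section{Examples}

In both examples $p_0$ and $L$ are fixed, and $\delta\le1/36$.

\emph{Example 1:} Consider the bidirectional $a\times b$ grid with $2\le a\le b$. Two agents at distance $\rho$ lie on a rectangle of length at most $2\rho+2$, so (A.3) holds with $K=4$. Since $\nu(r)\le C(1+a/r)(1+b/r)$ and $B\ge2\,\diam^2$, the parameter $B$ has order $b^2$. By Theorems~3 and~4, the best design needs $b^2/\delta+\delta^{-2}$ broadcasts for the worst $w$, up to powers of $\ln N$ and a factor $\ln(1/\delta)$. On the square grid, at fixed accuracy, a polylogarithmic average number of broadcasts per agent suffices. Each design covered by Theorem~5 needs an average of at least $\sqrt N/50$.

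\emph{Example 2:} Place $N$ agents independently and uniformly in the unit square. Agent $i$ reaches all agents within its own radius $r_i\in[r_N,\lambda r_N]$, where $r_N=10\sqrt{\ln N/N}$ and $\lambda\ge1$ is fixed. The links are in general one-way.

Divide the square into $k^2$ equal cells, with $k=\lceil\sqrt5/r_N\rceil$. By Chernoff's bound, with probability tending to one, every cell holds between $1$ and $40\ln N$ agents. Then $\Delta=O(\ln N)$. Agents in the same cell, or in cells with a common side, are linked in both directions. One representative per cell therefore gives a square grid.

Two agents at hop distance $\rho$ have representatives at grid distance $O(\rho)$. They are joined by a chain of at most two cycles of length two and one rectangle, so $K=O(1)$. Conversely, their representatives are at grid distance at least $\rho-2$, so Example~1 gives $B=O(N)$. The optimal number of broadcasts is again $N/\delta+\delta^{-2}$, in the same sense as in Example~1.

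\section{Conclusion}

We have determined, up to logarithmic factors and for the worst objective weights, how many broadcasts the algorithms AUC and ACU need under the best constant design. The result covers Lipschitz, strongly monotone problems with a fixed condition number, on networks for which $K$, $\Delta$ and $1/p_0$ are at most polylogarithmic. At fixed accuracy the number is nearly linear on square grids and random geometric digraphs, and additional memory or longer messages cannot reduce it by more than logarithmic factors.

The design is centralized and off-line. It minimizes the total number of broadcasts and lets some agents transmit much more often than others. The powers of $\ln N$ have not been optimized, and we make no claim about performance for moderate $N$. For networks with large $K$, such as paths, our upper and lower bounds do not match.

\begin{thebibliography}{99}

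\bibitem{sis} M.~S. Stankovi\'c, N. Ili\'c and S.~S. Stankovi\'c, ``Distributed stochastic approximation: weak convergence and network design,'' arXiv:1412.3158, 2014.

\bibitem{tba} J.~N. Tsitsiklis, D.~P. Bertsekas and M. Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~31, 1986.

\bibitem{ky} H.~J. Kushner and G. Yin, ``Asymptotic properties of distributed and communicating stochastic approximation algorithms,'' \emph{SIAM J. Control Optim.}, vol.~25, 1987.

\bibitem{aysal} T.~C. Aysal, M.~E. Yildiz, A.~D. Sarwate and A. Scaglione, ``Broadcast gossip algorithms for consensus,'' \emph{IEEE Trans. Signal Process.}, vol.~57, 2009.

\bibitem{ned} A. Nedi\'c, ``Asynchronous broadcast-based convex optimization over a network,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{bfh} P. Bianchi, G. Fort and W. Hachem, ``Performance of a distributed stochastic approximation algorithm,'' arXiv:1203.1505, 2012.

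\bibitem{mbf} G. Morral, P. Bianchi and G. Fort, ``Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks,'' arXiv:1410.6956, 2014.

\bibitem{bgps} S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{dsw} A.~G. Dimakis, A.~D. Sarwate and M.~J. Wainwright, ``Geographic gossip: efficient averaging for sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.

\bibitem{jss} K. Jung, D. Shah and J. Shin, ``Distributed averaging via lifted Markov chains,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{lcly} L. Liang, X. Chen, G. Luo and K. Yuan, ``Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks,'' arXiv:2506.04600, 2025.

\bibitem{lsy} L. Liang, Y. Song and K. Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.

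\bibitem{bdtv} F. B\'en\'ezit, A.~G. Dimakis, P. Thiran and M. Vetterli, ``Order-optimal consensus through randomized path averaging,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{tr} K.~I. Tsianos and M.~G. Rabbat, ``Multiscale gossip for efficient decentralized averaging in wireless packet networks,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.

\bibitem{rnv} S.~S. Ram, A. Nedi\'c and V.~V. Veeravalli, ``Incremental stochastic subgradient algorithms for convex optimization,'' \emph{SIAM J. Optim.}, vol.~20, 2009.

\bibitem{fh} P. Frasca and J.~M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{epp} D. Elboim, Y. Peres and R. Peretz, ``The asynchronous DeGroot dynamics,'' arXiv:2209.05764, 2022.

\bibitem{bmp} A. Benveniste, M. M\'etivier and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

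\bibitem{oz} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' arXiv:2111.05816, 2021.

\bibitem{dhn} P. Diaconis, S. Holmes and R.~M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.

\bibitem{cohen} E. Cohen, ``Size-estimation framework with applications to transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, vol.~55, 1997.

\bibitem{ds} P. Diaconis and D. Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~1, 1991.

\end{thebibliography}
\end{document}
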